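\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}

\allowdisplaybreaks

\begin{document}

\title{The Reliability Function of Timely Updating with an Energy Harvesting Sensor and Memoryless Erasure Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

%================================
\begin{abstract}
An energy harvesting sensor with a battery of any finite size $B$ sends status updates over a channel that erases each one independently with probability $q$. Energy arrivals are Poisson with unit rate, attempts take no time, and a unit that finds the battery full may be spent at once. Each attempt is followed immediately by a symbol from an arbitrary finite memoryless feedback channel; this covers perfect, noisy and absent feedback. The criterion is the {\it violation probability}, the long term fraction of time during which the age of information is at least a deadline $d$. First, a {\it posterior-threshold} policy is shown to be exactly optimal for every $B$ and $d$. Then, an explicit water-filling formula is derived for the battery size needed to meet any finite list of deadlines with prescribed violation probabilities. This size is always necessary. It is sufficient up to a polynomial factor in the probabilities when the deadlines, the battery and the log-probabilities grow in proportion. In that regime, the formula determines every achievable exponential decay profile of the age distribution. It also reveals a {\it critical battery size}: as $d\to\infty$ with $B/d\to\beta$, the optimal violation probability without feedback is asymptotically equal to that with perfect feedback if $\beta<(1-\sqrt q)^2/\log(1/q)$, and is exponentially larger if $\beta$ exceeds this value.
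\end{abstract}

%================================
\section{Introduction}

Suppose that a destination acts on measurements sent by an energy harvesting sensor, and that a measurement is useless once it is $d$ time units old. The {\it age of information} (AoI) \cite{kaul,survey} must then stay below $d$ except during a small fraction of the time. Three things can cause a violation: $1)$ the harvest may be poor for a while, $2)$ a run of updates may be erased, and $3)$ the sensor may not know that they were erased, so that it keeps energy it should have spent. A larger battery protects against the first two, and a better feedback link protects against the third. This work determines how much battery a given guarantee requires, and how that amount depends on the feedback link.

Our starting point is the work of Arafa, Yang, Ulukus and Poor \cite{source}, who introduce {\it threshold-greedy} policies for a unit battery with perfect feedback and evaluate the gain in average AoI over the system without feedback \cite{nofb}; see also \cite{journal}. Feng and Yang \cite{feng} solve both cases for an infinite battery. For general finite batteries, optimal policies are known on lossless channels, for the average AoI \cite{finite} and for nonlinear penalties \cite{bacinoglu19}. With erasures, bounds and learning methods appear in \cite{bacinoglu17,ceran}. The benefit of feedback under other resource constraints is examined in \cite{ozel,munari}, and imperfect feedback in \cite{pyttel}. Tail criteria for the AoI are studied without energy harvesting in, e.g., \cite{devassy,li}. We are not aware of an earlier optimal policy, or of matching exponential bounds, for the age tail with a general finite battery and erasures.

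In this paper, we take the Poisson energy arrivals and independent erasures of \cite{source}, allow any finite battery and any instantaneous memoryless feedback channel with finite alphabet, and study the tail of the AoI in place of its mean. We let the sensor spend a unit that arrives at a full battery. This convention is worth at most one unit of storage and changes no exponent. We first find an exactly optimal policy for one deadline (Theorem~\ref{thm_opt}). It transmits whenever the posterior probability of a violation exceeds a battery-dependent threshold, and with perfect feedback it can be taken to be threshold-greedy. Our main result (Theorem~\ref{thm_main}) concerns the battery needed to keep the violation probability at each deadline $d_j$ below $e^{-L_j}$. We show that
\begin{align} \label{eq_intro}
\sum_{m\geq1}\frac{1}{c_m}\max_j\left[L_j-g_md_j\right]^+
\end{align}
units are necessary, and that they are sufficient up to an explicit factor in the probabilities. The constants $c_m$ and $g_m$ come from a scalar recursion determined by the erasure and feedback channels. Perfect feedback leaves only the term $m=1$, so the remaining terms are the storage cost of imperfect feedback. When the deadlines and the battery grow in proportion, (\ref{eq_intro}) characterizes all achievable tail exponents (Theorem~\ref{thm_region}). Finally, we locate the battery-to-deadline ratio below which the gain due to feedback vanishes (Theorem~\ref{thm_crit}).

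Two ingredients have precedents. Within a single window, the proof of Theorem~\ref{thm_opt} is a monotone stopping argument in the sense of \cite{chow}. Without feedback, the constants $g_m$ are given by fractional moments of order $1/m$. Such moments arise in the relaxed deadline scheduling problem of Lee and Jindal \cite{lee}, and the calculation is akin to that of saving under exponential utility \cite{caballero}. The steps specific to our problem are the treatment of all overlapping windows by one policy, the recursion that replaces $1/m$ under general feedback, and the policy that matches the converse with a finite battery.

%================================
\section{System Model and Problem Formulation} \label{sec_model}

Let $A(t)$ be the number of energy units harvested in $[0,t]$, a Poisson process of rate one. The battery holds $B\geq0$ units and starts empty. An update attempt costs one unit, carries a fresh measurement and takes no time, so several attempts can be made in succession at one instant. Each attempt is erased with probability $q\in(0,1)$. We write $p\triangleq1-q$, $\theta\triangleq\log(1/q)$ and $[\cdot]^+\triangleq\max(\cdot,0)$. Logarithms are natural.

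Right after attempt $i$, the sensor observes a feedback symbol $Y_i$ from a finite alphabet. The pairs formed by the erasure indicator of attempt $i$ and $Y_i$ are i.i.d., are independent of $A$, and have a known law. Define
\begin{align}
\ell_i\triangleq\Pb\left(\text{attempt $i$ is erased}\mid Y_i\right).
\end{align}
Let $\ell$ be a generic copy of $\ell_i$, so that $\E[\ell]=q$, and let $\ell_{\min}$ be its smallest possible value. The feedback is {\it perfect} if $\ell\in\{0,1\}$ almost surely, and {\it imperfect} otherwise. Absent feedback is the imperfect case $\ell\equiv q$. A link that sometimes loses acknowledgments but never invents one has $\ell_{\min}=0$, while a noisy binary symmetric link has $\ell_{\min}>0$.

A policy $\pi$ is a sequence of attempt times $t_1\leq t_2\leq\dots$ such that the event $\{t_i\leq t\}$ is determined by the arrivals up to time $t$, by $Y_1,\dots,Y_{i-1}$, and by an independent random seed. Let $N(t)$ count the attempts in $[0,t]$, with $N(t)=0$ for $t<0$. An arriving unit may be spent at its arrival instant even if the battery is full. There is then no reason to discard energy, since spending the unit and ignoring its feedback symbol can only lower the AoI. The energy constraint is therefore
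\begin{align} \label{eq_battery}
\En(t)\triangleq A(t)-N(t)\in\{0,1,\dots,B\},\quad\forall t\geq0,
\end{align}
where $\En(t)$ is the battery level after all attempts made at time $t$.

In \cite{source}, energy must be stored before it is used. A policy for that model with battery $B\geq1$ can be imitated in ours with battery $B$, and a policy for ours with battery $B-1$ is admissible in that model. Hence our converses hold there unchanged, and our achievability results hold with one more unit of storage.

The AoI is $a(t)=t-u(t)$, where $u(t)$ is the time of the last unerased attempt in $[0,t]$, or $0$ if there is none. For a deadline $d>0$, the violation probability and its optimal value are
\begin{align} \label{opt_main}
V_\pi(d)\triangleq\limsup_{T\to\infty}\frac1T\int_0^T\Pb\left(a(t)\geq d\right)dt,\qquad V^*(d,B)\triangleq\inf_{\pi\text{ satisfying (\ref{eq_battery})}}V_\pi(d).
\end{align}

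For $t\geq d$, we have $a(t)\geq d$ exactly when all attempts in the {\it window} $(t-d,t]$ are erased. Define
\begin{align}
W_d(t)\triangleq\prod_{N(t-d)<i\leq N(t)}\ell_i,\qquad W_d^-(t)\triangleq\prod_{N(t-d)<i<N(t)}\ell_i,
\end{align}
where empty products equal one. Given the seed, the arrivals and all feedback symbols, the attempt times are fixed and the erasures are independent with probabilities $\ell_i$. Thus $W_d(t)$ is the sensor's posterior probability of a violation, and
\begin{align} \label{eq_post}
\Pb\left(a(t)\geq d\right)=\E\left[W_d(t)\right],\quad t\geq d.
\end{align}

%================================
\section{Optimality of Posterior-Threshold Policies}

A {\it posterior-threshold} policy is specified by deadlines $d_1,\dots,d_J$ and thresholds $\tau_j(1)\geq\dots\geq\tau_j(B)\geq0$. When the sensor holds $b$ units, it makes an attempt if
\begin{align} \label{eq_rule}
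b>B,\qquad\text{or}\qquad 1\leq b\leq B\ \text{ and }\ W_{d_j}>\tau_j(b)\ \text{ for some }j.
\end{align}
Here $W_{d_j}$ is computed from the attempts made so far, and the test is repeated after every attempt. The test can become true only at an arrival or when an old attempt leaves a window, so the policy is well defined.

With perfect feedback, one deadline $\gamma$ and $\tau\equiv0$, the sensor waits after a success until the AoI reaches $\gamma$, and then uses all the energy it can get until the next success. This is the {\it $\gamma$-threshold-greedy} policy of \cite{source}, supplemented by attempts at overflow. Without feedback, (\ref{eq_rule}) compares the number of attempts in each window with a quota that grows with the battery level.

Everything we need about these policies is in the following sample path property. Proofs are collected in the Appendix.

\begin{lemma} \label{lem_path}
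Under a posterior-threshold policy, the following hold at every time $t$.
\begin{enumerate}
\item[(i)] If $\En(t)\geq1$, then $W_{d_j}(t)\leq\tau_j(\En(t))$ for all $j$.
\item[(ii)] If $\En(t)<B$ and $N(t)\geq1$, then $W^-_{d_j}(t)>\tau_j(\En(t)+1)$ for some $j$.
\end{enumerate}
\end{lemma}

Part (ii) says that the latest attempt remains justified in hindsight, even though the windows and the battery level have changed since it was made.

The natural state for problem (\ref{opt_main}) contains the times and feedback symbols of all attempts in the current window. Nevertheless, the problem reduces to an equation in $B+1$ unknowns. Let $\mathcal H$ be the set of functions $h$ on $\{0,\dots,B\}$ with $h(B)=0$ whose decrements $\delta(b)\triangleq h(b-1)-h(b)$ satisfy $p\geq\delta(1)\geq\dots\geq\delta(B)\geq0$. Let $P_i\triangleq\ell_1\cdots\ell_i$, with $P_0=1$, and define
\begin{align} \label{eq_T}
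(\mathcal Th)(b)\triangleq\E\left[\min_{[X-B]^+\leq n\leq X}\left\{1-p\sum_{i=0}^{n-1}P_i+h(X-n)\right\}\right],\qquad X=b+A(d).
\end{align}

\begin{theorem} \label{thm_opt}
For every $d>0$ and $B\geq0$ there are $h\in\mathcal H$ and $\lambda\in\mathbb R$ with $\mathcal Th=h+\lambda$. For any such pair, $V^*(d,B)=\lambda$, and the posterior-threshold policy with the single deadline $d$ and thresholds $\tau(b)=\delta(b)/p$ is optimal. With perfect feedback, the $d$-threshold-greedy policy is optimal for every $B$.
\end{theorem}

The operator $\mathcal T$ belongs to an easier problem, in which the AoI is inspected only on a known grid of spacing $d$. By Lemma~\ref{lem_path}, one policy solves this problem for all shifts of the grid at once.

%================================
\section{The Battery Size Needed for a Given Reliability}

We now turn to explicit expressions, and to several deadlines at a time. The erasure and feedback channels enter through
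\begin{align}
\Lambda(\rho)\triangleq-\log\E\left[\ell^{\rho}\right],\quad0<\rho\leq1.
\end{align}
Start from $\rho_1=1$ and $s_1=\Lambda(1)=\theta$. If the feedback is imperfect, define $\rho_{m+1}\in(0,1)$ and $s_{m+1}$ for $m\geq1$ by
\begin{align} \label{eq_rec}
s_{m+1}=\Lambda(\rho_{m+1})=(1-\rho_{m+1})s_m.
\end{align}
If the feedback is perfect, then $\Lambda\equiv\theta$ and (\ref{eq_rec}) has no solution; in that case the index $m$ takes only the value $1$. Put
\begin{align} \label{eq_cg}
c_m\triangleq\frac{s_m}{\rho_m},\qquad g_m\triangleq\frac{1-e^{-s_m}}{\rho_m}.
\end{align}
In all cases $c_1=\theta$ and $g_1=p$. Without feedback, $\Lambda(\rho)=\theta\rho$, and
\begin{align} \label{eq_nofb}
\rho_m=\frac1m,\qquad s_m=\frac\theta m,\qquad c_m=\theta,\qquad g_m=m\left(1-q^{1/m}\right).
\end{align}

\begin{lemma} \label{lem_rec}
For imperfect feedback, (\ref{eq_rec}) has a unique solution at each step. The sequence $s_m$ decreases strictly to $-\log\Pb(\ell>0)$, and $g_m$ increases strictly to $D\triangleq\E[\log(1/\ell)]\in(0,\infty]$. The sequence $c_m$ is nondecreasing, and $\sum_{m\leq k}1/c_m=1/s_k$. If $D<\infty$, then $\sum_m(D-g_m)/c_m=\infty$.
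\end{lemma}

Given deadlines $d_j>0$ and reliability levels $L_j\geq0$, $1\leq j\leq J$, define
\begin{align} \label{eq_Bstar}
B_m\triangleq\frac1{c_m}\max_j\left[L_j-g_md_j\right]^+,\qquad B^\star\triangleq\sum_mB_m.
\end{align}
We also use two constants that account for the effect of a single attempt:
\begin{align} \label{eq_ks}
(\kappa,\sigma)\triangleq\begin{cases}\left(1,\ 1/(q\ell_{\min})\right),&\ell_{\min}>0,\\ \left((B+1)/q,\ 1/q\right),&\ell_{\min}=0.\end{cases}
\end{align}
The following is the main result of the paper.

\begin{theorem} \label{thm_main}
\begin{enumerate}
\item[(a)] If some policy satisfies $V_\pi(d_j)\leq e^{-L_j}$ for all $j$, then $B\geq B^\star$.
\item[(b)] Suppose that the feedback is imperfect and $B\geq B^\star$. Then there is a smallest integer $K\geq1$ with $g_{K+1}\geq\max_jL_j/d_j$. The posterior-threshold policy with
\begin{align} \label{eq_thresholds}
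\tau_j(b)=\sigma e^{-L_j}\max_{1\leq k\leq K}e^{s_k(R_k-b)},\qquad R_k\triangleq B_1+\dots+B_k,
\end{align}
satisfies $V_\pi(d_j)\leq Ce^{-L_j}$ for all $j$, where
\begin{align} \label{eq_C}
C\triangleq\begin{cases}\sigma(K+1)\left(K+1/\rho_{K+1}\right),&J=1\text{ and }\ell_{\min}>0,\\ \sigma(K+1)\left(1+J\kappa\right)^{K+1/\rho_{K+1}},&\text{otherwise}.\end{cases}
\end{align}
\item[(c)] Suppose that the feedback is perfect and $\kappa e^{-p\gamma}<1$. Then the $\gamma$-threshold-greedy policy satisfies
\begin{align} \label{eq_perfect}
V_\pi(d)\leq\frac{q^Be^{-pd}}{1-\kappa e^{-p\gamma}},\quad\forall d\geq\gamma.
\end{align}
If $B\geq B^\star$, the numerator is at most $e^{-L_j}$ at $d=d_j$.
\end{enumerate}
\end{theorem}

If all $d_j$, all $L_j$ and $B$ are multiplied by a common factor, then $K$ does not change. The constant $C$ then stays fixed if $\ell_{\min}>0$ and grows polynomially otherwise, while the target probabilities decay exponentially.

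One can read $B_1,B_2,\dots$ as layers of the battery. The bottom layer covers one bad window. This is all that a sensor with perfect feedback needs, because it stops spending as soon as an update gets through. With imperfect feedback, the sensor also pays for repetitions that turn out to be unnecessary, and may begin the next window depleted. The layer $B_m$ is the additional reserve needed to survive $m$ unfavorable windows in a row.

For one deadline, (\ref{eq_Bstar}) becomes a water-filling equation. For $\beta\geq0$, let $E(\beta)$ be the solution $E\geq p$ of
\begin{align} \label{eq_water}
\sum_m\frac{\left[E-g_m\right]^+}{c_m}=\beta.
\end{align}
We call $E(\beta)$ the {\it reliability function}. With perfect feedback, $E(\beta)=p+\theta\beta$. With imperfect feedback, Lemma~\ref{lem_rec} shows that the left side of (\ref{eq_water}) increases continuously from $0$ to $\infty$ on $[p,D)$. Thus $E(\beta)$ is well defined, concave and piecewise linear, with slope $s_k$ while its value lies between $g_k$ and $g_{k+1}$.

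\begin{corollary} \label{cor_rel}
For all $d$ and $B$, $V^*(d,B)\geq e^{-dE(B/d)}$. For imperfect feedback, also $V^*(d,B)\leq Ce^{-dE(B/d)}$, where $C$ is given by (\ref{eq_C}) with $J=1$ and $L_1=dE(B/d)$. For every feedback channel, if $d\to\infty$ and $B/d\to\beta<\infty$, then $-\frac1d\log V^*(d,B)\to E(\beta)$.
\end{corollary}

Indeed, $L_1=dE(B/d)$ gives $B^\star=B$, and any larger $L_1$ gives $B^\star>B$, so parts (a) and (b) give the two bounds. The limit follows because $K$ stays bounded when $B/d$ does; for perfect feedback it follows from (c) with $\gamma=d$. In particular, the reliability function without feedback is
\begin{align} \label{eq_Enofb}
E(\beta)=\min_{k\geq1}\ \frac1k\left(\beta\log\frac1q+\sum_{m=1}^km\left(1-q^{1/m}\right)\right).
\end{align}

Theorem~\ref{thm_main} also describes the whole age distribution on the exponential scale. Call a function $F:(0,\infty)\to[0,\infty)$ an {\it achievable profile} for $\beta>0$ if there are policies $\pi_n$, with battery sizes $\lfloor\beta n\rfloor$, such that
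\begin{align}
\liminf_{n\to\infty}-\frac1n\log V_{\pi_n}(nx)\geq F(x),\quad\forall x>0.
\end{align}

\begin{theorem} \label{thm_region}
A profile $F$ is achievable for $\beta>0$ if and only if
\begin{align} \label{eq_region}
\sum_m\frac1{c_m}\sup_{x>0}\left[F(x)-g_mx\right]^+\leq\beta.
\end{align}
\end{theorem}

This characterization depends on the harvest only through its Laplace exponent.

\begin{proposition} \label{prop_general}
Let $A$ be a right-continuous counting process, possibly with batches, independent of the erasures and the feedback. Suppose that for every $s>0$ there is $\psi(s)\in(0,\infty)$ with
\begin{align} \label{eq_psi}
\E\left[e^{-s(A(t+d)-A(t))}\,\middle|\,A(v),\ v\leq t\right]=e^{-d\psi(s)+o(d)}\quad\text{as }d\to\infty,
\end{align}
uniformly in $t$ and in the past. Then Theorem~\ref{thm_region} holds with $g_m=\psi(s_m)/\rho_m$.
\end{proposition}

Condition (\ref{eq_psi}) holds for compound Poisson and periodic arrivals. By the Perron--Frobenius theorem, it also holds for Poisson arrivals of positive mean rate modulated by a finite irreducible Markov chain.

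%================================
\section{The Gain Due to Feedback}

We return to Poisson arrivals. By Theorem~\ref{thm_main}(a), no feedback channel gives a violation probability below $q^Be^{-pd}$. The next result shows when an imperfect channel reaches this value, including its constant factor.

\begin{theorem} \label{thm_crit}
Suppose that the feedback is imperfect. Let $\beta_c\triangleq(g_2-p)/\theta$ and $\eta\triangleq e^{\rho_2\theta(B-\beta_cd)}$. Then
\begin{align} \label{eq_crit}
\max\{1,\eta\}\leq\frac{V^*(d,B)}{q^Be^{-pd}}\leq\frac{1+\sigma\eta}{1-\kappa\eta},
\end{align}
where the upper bound requires $\kappa\eta<1$. Consequently, as $d\to\infty$ with $B/d\to\beta<\infty$, the ratio of $V^*(d,B)$ to its value under perfect feedback tends to one if $\beta<\beta_c$, and grows exponentially in $d$ if $\beta>\beta_c$. Without feedback,
\begin{align}
\beta_c=\frac{\left(1-\sqrt q\right)^2}{\log(1/q)}.
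\end{align}
\end{theorem}

To attain $q^Be^{-pd}$, the sensor must keep its battery full in normal operation and yet have emptied it whenever a violation occurs. It may seem that this calls for feedback. However, in a typical violating window the energy arrives at rate $q$ instead of rate one, so the sensor can detect the danger from its own harvest. The exponent $(1-\sqrt q)^2d/2$ that appears in $\eta$ is the Bhattacharyya distance between these two arrival laws. Above the critical size, this signal is too weak to control the whole battery.

For large batteries, what matters is whether the link can ever certify a delivery. If $\ell_{\min}=0$, then $E(\beta)$ is unbounded, with limiting slope $-\log\Pb(\ell>0)>0$. If $\ell_{\min}>0$, then $E(\beta)<D<\infty$ for every $\beta$, however rarely the link errs.

Feedback also removes the conflict between deadlines. With perfect feedback, the single profile $F(x)=\theta\beta+px$ is achievable and is optimal at every $x$. With imperfect feedback, attaining this value at even one $x$ uses all of $\beta$ in the first term of (\ref{eq_region}). This forces $F(x')\leq g_2x'$ for all $x'$, which is strictly suboptimal whenever $x'<\beta/\beta_c$.

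The differences are visible at small sizes. Take $q=0.1$, $d=10$ and a target of $10^{-9}$. With perfect feedback, $B^\star\approx5.09$, and (\ref{eq_perfect}) shows that six units suffice. Without feedback, ten terms of (\ref{eq_Bstar}) are positive and $B^\star\approx14.3$, so at least fifteen units are needed. For a target of $10^{-10}$, seven units suffice with perfect feedback, while no finite battery suffices without feedback.

%================================
\section{Conclusion}

The age violation probability of an energy harvesting sensor has been minimized for Poisson arrivals, independent erasures, any finite battery and any instantaneous finite memoryless feedback channel, when overflowing energy can be spent on arrival. A water-filling formula has been shown to give the battery needed for a list of freshness guarantees, with an explicit loss factor that disappears on the exponential scale. The formula identifies the critical battery size at which feedback starts to improve reliability. The results do not determine the minimum average AoI, and they do not cover delayed feedback or erasures with memory.

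%================================
\appendices

\section{Proofs of Lemma~\ref{lem_path} and Theorem~\ref{thm_opt}} \label{app_opt}

{\it Proof of Lemma~\ref{lem_path}.} Part (i) holds because otherwise (\ref{eq_rule}) would trigger another attempt at time $t$. For part (ii), let $v\leq t$ be the time of attempt $N(t)$. No energy is spent after this attempt up to time $t$, so the level just before it was $\En(v)+1\leq\En(t)+1\leq B$. The attempt was therefore triggered by some $j$, which means that
\begin{align}
\prod_{N(v-d_j)<i<N(t)}\ell_i>\tau_j(\En(v)+1)\geq\tau_j(\En(t)+1).
\end{align}
Since $N(t-d_j)\geq N(v-d_j)$ and all $\ell_i\leq1$, the left side is at most $W^-_{d_j}(t)$. \hfill$\blacksquare$

{\it Description of one window.} The following setup applies to any policy and is used again in Appendix~\ref{app_main}. Fix $t\geq d$. Given the seed and the whole arrival process, $N(t-d)\leq N(t)$ are bounded stopping times of $(Y_i)$, since $\{N(t)\leq i\}=\{t_{i+1}>t\}$. Let $\mathcal G$ be generated by the seed, the arrival process, $N(t-d)$ and $Y_1,\dots,Y_{N(t-d)}$. Put
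\begin{align}
X\triangleq\En(t-d)+A(t)-A(t-d),\qquad\nu\triangleq N(t)-N(t-d),
\end{align}
and let $P_i$ now denote $\ell_{N(t-d)+1}\cdots\ell_{N(t-d)+i}$. Given $\mathcal G$, the number $X$ is fixed, the unused feedback symbols are i.i.d.\ with their original law, and $\nu$ is a stopping time for them. Moreover,
\begin{align} \label{eq_window}
[X-B]^+\leq\nu\leq X,\qquad\En(t)=X-\nu,\qquad W_d(t)=P_\nu,\qquad W_d^-(t)=P_{[\nu-1]^+}.
\end{align}
Finally, $A(t)-A(t-d)$ is Poisson with mean $d$ and is independent of $\En(t-d)$.

{\it Proof of Theorem~\ref{thm_opt}.} We first find the fixed point. Let $h\in\mathcal H$. The lists $pP_0,pP_1,\dots$ and $\delta(1),\dots,\delta(B)$ are nonincreasing and lie in $[0,p]$. Merge them in nonincreasing order as $\mu_1\geq\mu_2\geq\dots$. The expression in braces in (\ref{eq_T}) is $1+h(0)$ minus the first $n$ terms of the first list and the first $X-n$ terms of the second. Its minimum is therefore $1+h(0)-\sum_{i\leq X}\mu_i$. It follows that
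\begin{align}
(\mathcal Th)(b-1)-(\mathcal Th)(b)=\E\left[\mu_{b+A(d)}\right],
\end{align}
which lies in $[0,p]$ and is nonincreasing in $b$. Hence $h\mapsto\mathcal Th-(\mathcal Th)(B)$ maps the compact convex set $\mathcal H$ into itself. It is continuous, since $\mathcal T$ is nonexpansive in the maximum norm. Brouwer's theorem gives $h$ and $\lambda$.

Next, take any policy and any $t\geq d$. Since $\E[\ell]=1-p$, the sequence $P_n+p\sum_{i<n}P_i$ is a martingale of mean one given $\mathcal G$. Optional stopping and (\ref{eq_window}) give
\begin{align} \label{eq_verify}
\E\left[W_d(t)+h(\En(t))\right]&=\E\left[1-p\sum_{i<\nu}P_i+h(X-\nu)\right] \nonumber\\
&\geq\E\left[(\mathcal Th)(\En(t-d))\right]=\lambda+\E\left[h(\En(t-d))\right].
\end{align}
On averaging over $t$, the terms in $h$ cancel up to $O(1/T)$. By (\ref{eq_post}), $V_\pi(d)\geq\lambda$.

It remains to show that the stated policies give equality in (\ref{eq_verify}). On every sample path, $n\mapsto1-p\sum_{i<n}P_i+h(X-n)$ is a convex sequence. So $\nu$ minimizes it over $[X-B]^+\leq n\leq X$ provided that
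\begin{align} \label{eq_local}
pP_\nu\leq\delta(\En(t))\ \text{ if }\En(t)\geq1,\qquad pP_{\nu-1}\geq\delta(\En(t)+1)\ \text{ if }\En(t)<B\text{ and }\nu\geq1.
\end{align}
For $\tau=\delta/p$, these conditions follow from the two parts of Lemma~\ref{lem_path}. For perfect feedback and $\tau\equiv0$, the lemma gives $P_\nu=0$ in the first case and $P_{\nu-1}=1$ in the second, and (\ref{eq_local}) follows from $0\leq\delta\leq p$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem_rec}}

Since $0<\ell<1$ with positive probability, $\Lambda$ is positive, continuous and strictly increasing on $(0,1]$. The function $\Lambda(\rho)-(1-\rho)s_m$ is strictly increasing. It tends to $\Lambda(0^+)-\Lambda(\rho_m)<0$ as $\rho\downarrow0$, and equals $\rho_ms_m>0$ at $\rho_m$. It thus has a unique root $\rho_{m+1}$, and $\rho_{m+1}<\rho_m$.

By the power mean inequality, $\Lambda(\rho)/\rho$ is nonincreasing, so $c_{m+1}\geq c_m\geq\theta$. Writing (\ref{eq_rec}) as $\rho_{m+1}c_{m+1}=(1-\rho_{m+1})\rho_mc_m$, we get $1/\rho_{m+1}\geq1+1/\rho_m$. Hence $\rho_m\downarrow0$, and $s_m\downarrow\Lambda(0^+)=-\log\Pb(\ell>0)$. Also, $g_m=\E[(1-\ell^{\rho_m})/\rho_m]$, and for $\ell<1$ the ratio $(1-\ell^\rho)/\rho$ increases strictly to $\log(1/\ell)$ as $\rho\downarrow0$. So $g_m$ increases strictly to $D$. By (\ref{eq_rec}), $1/s_{m+1}-1/s_m=\rho_{m+1}/s_{m+1}=1/c_{m+1}$, which telescopes to the stated sum.

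Now let $D<\infty$. Jensen's inequality gives $c_m\leq D$, so $s_m\to0$. Since $s_m=\theta\prod_{i=2}^m(1-\rho_i)$, this forces $\sum_m\rho_m=\infty$, and hence $\sum_ms_m\geq\theta\sum_m\rho_m=\infty$. The last claim follows from
\begin{align}
\frac{D-g_m}{c_m}\geq1-\frac{1-e^{-s_m}}{s_m}=\left(\frac12+o(1)\right)s_m.
\end{align}
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm_main}} \label{app_main}

Both directions rest on an identity that holds for every policy. Let $\widetilde W_d\triangleq W_d$ if $\ell_{\min}>0$, and $\widetilde W_d\triangleq W_d^-$ if $\ell_{\min}=0$. Since $W_d\geq\ell_{\min}W_d^-$, in both cases
\begin{align} \label{eq_tilde}
\widetilde W_d(t)\geq W_d^-(t)/(\sigma q).
\end{align}

\begin{lemma} \label{lem_id}
For every policy, every $m$ and every $t\geq d$,
\begin{align}
\E\left[W_d(t)^{\rho_m}e^{-s_m\En(t)}\right]&=e^{-\rho_mg_md}\,\E\left[e^{-s_m\En(t-d)}\right], \label{eq_id}\\
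\E\left[\widetilde W_d(t)^{\rho_m}e^{-s_m\En(t)}\right]&\leq\kappa\,e^{-\rho_mg_md}\,\E\left[e^{-s_m\En(t-d)}\right]. \label{eq_id2}
\end{align}
\end{lemma}

{\it Proof.} Drop the index $m$ and use the notation of (\ref{eq_window}). Since $s=\Lambda(\rho)$, the sequence $P_n^\rho e^{sn}$ is a martingale of mean one given $\mathcal G$. Stopping it at $\nu=X-\En(t)$ yields
\begin{align}
\E\left[W_d(t)^\rho e^{-s\En(t)}\,\middle|\,\mathcal G\right]=e^{-sX}.
\end{align}
For $W_d^-$, we sum over the possible values $b$ of $\En(t)$ and use $s\leq\theta$:
\begin{align}
\E\left[W_d^-(t)^\rho e^{-s\En(t)}\,\middle|\,\mathcal G\right]\leq\sum_{b=0}^{\min(B,X)}e^{-s[X-b-1]^+}e^{-sb}\leq\frac{B+1}{q}\,e^{-sX}.
\end{align}
Both claims now follow from $\E[e^{-sX}]=e^{-d(1-e^{-s})}\E[e^{-s\En(t-d)}]$ and $1-e^{-s}=\rho g$. \hfill$\blacksquare$

{\it Part (a).} For a bounded nonnegative process $U$, write $\langle U\rangle\triangleq\limsup_{T\to\infty}\frac1T\int_0^T\E[U(t)]dt$. This average is invariant under time shifts and satisfies H\"older's inequality $\langle U^\rho U'^{\,1-\rho}\rangle\leq\langle U\rangle^\rho\langle U'\rangle^{1-\rho}$. Define
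\begin{align}
r_m\triangleq-\frac1{s_m}\log\left\langle e^{-s_m\En}\right\rangle\in[0,B].
\end{align}
For $m=1$, (\ref{eq_id}) gives $e^{-pd_j}e^{-\theta r_1}\leq\langle W_{d_j}\rangle\leq e^{-L_j}$ for each $j$. Together with $r_1\geq0$, this shows that $r_1\geq B_1$, which completes the proof for perfect feedback.

For imperfect feedback, let $m\geq1$ and $\rho=\rho_{m+1}$. By (\ref{eq_rec}), $e^{-s_{m+1}\En}=(e^{-s_m\En})^{1-\rho}$. Hence (\ref{eq_id}) and H\"older's inequality give
\begin{align}
e^{-\rho g_{m+1}d_j}e^{-s_{m+1}r_{m+1}}=\left\langle W_{d_j}^\rho\left(e^{-s_m\En}\right)^{1-\rho}\right\rangle\leq e^{-\rho L_j}e^{-s_{m+1}r_m}.
\end{align}
That is, $r_{m+1}-r_m\geq(L_j-g_{m+1}d_j)/c_{m+1}$ for every $j$. H\"older's inequality with $U\equiv1$ also gives $r_{m+1}\geq r_m$. Thus $r_{m+1}-r_m\geq B_{m+1}$, and $B_1+\dots+B_k\leq r_k\leq B$ for all $k$.

{\it Part (b).} Since $B^\star<\infty$, Lemma~\ref{lem_rec} shows that $\max_jL_j/d_j<D$, so $K$ exists. We have $B_{K+1}=0$ and $R_k\leq B$ for all $k$. For $1\leq k\leq K+1$, define
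\begin{align}
Z_k(t)\triangleq e^{s_k(R_k-\En(t))},\qquad z_k\triangleq\limsup_{t\to\infty}\E\left[Z_k(t)\right].
\end{align}
Each $Z_k$ is bounded, so each $z_k$ is finite.

We first bound the violation probabilities in terms of the $z_k$. By (\ref{eq_id}) with $m=1$, and since $\theta R_1\geq L_j-pd_j$,
\begin{align} \label{eq_empty}
\E\left[W_{d_j}(t)\mathbf 1\{\En(t)=0\}\right]\leq e^{-pd_j}\E\left[e^{-\theta\En(t-d_j)}\right]\leq e^{-L_j}\E\left[Z_1(t-d_j)\right].
\end{align}
On $\{\En(t)\geq1\}$, Lemma~\ref{lem_path}(i) gives $W_{d_j}(t)\leq\sigma e^{-L_j}\sum_{k\leq K}Z_k(t)$. As $\sigma\geq1$,
\begin{align} \label{eq_cost}
V_\pi(d_j)\leq\sigma(K+1)e^{-L_j}\max_{k\leq K}z_k.
\end{align}

We now bound $z_k$ for $k\leq K$. Put $\rho=\rho_{k+1}$. On $\{\En(t)=B\}$ we have $Z_k(t)\leq1$. The event $\{N(t)=0\}$ implies $A(t)\leq B$, so its probability tends to zero. Outside these two events, Lemma~\ref{lem_path}(ii) and $s_k\leq\theta$ give, for some $j$,
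\begin{align}
W^-_{d_j}(t)>\sigma e^{-L_j}e^{s_k(R_k-\En(t)-1)}\geq\sigma qe^{-L_j}Z_k(t).
\end{align}
By (\ref{eq_tilde}), $Z_k(t)\leq e^{L_j}\widetilde W_{d_j}(t)$ for this $j$. Writing $Z_k=Z_k^\rho Z_k^{1-\rho}$ and using (\ref{eq_rec}), we obtain on this event
\begin{align}
Z_k(t)\leq\sum_je^{\rho L_j}\widetilde W_{d_j}(t)^\rho\,e^{s_{k+1}(R_k-\En(t))}.
\end{align}
Taking expectations and applying (\ref{eq_id2}) with $m=k+1$,
\begin{align} \label{eq_step}
\E\left[Z_k(t)\right]\leq1+o(1)+\kappa\sum_je^{\rho(L_j-g_{k+1}d_j)}\,\E\left[Z_k(t-d_j)^{1-\rho}\right].
\end{align}
Now $\rho(L_j-g_{k+1}d_j)\leq s_{k+1}B_{k+1}$, and $e^{s_{k+1}B_{k+1}}Z_k^{1-\rho}=Z_{k+1}$. With $M\triangleq J\kappa$, this gives
\begin{align} \label{eq_chain}
z_k\leq1+Mz_{k+1}\quad(1\leq k\leq K),\qquad z_{K+1}\leq z_K^{1-\rho_{K+1}},
\end{align}
where the last inequality uses $B_{K+1}=0$ and Jensen's inequality.

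Let $\rho=\rho_{K+1}$. If $z_K>1$, then $z_K\leq(1+M)z_K^{1-\rho}$. So in any case $z_K\leq(1+M)^{1/\rho}$, and downward induction gives $z_k\leq(1+M)^{K-k+1/\rho}$. If $M=1$, we use instead $z^{1-\rho}\leq(1-\rho)z+\rho$. This gives $z_K\leq1+1/\rho$, and then $z_k\leq K+1/\rho$ for all $k\leq K$. Substituting in (\ref{eq_cost}) proves (\ref{eq_C}).

{\it Part (c).} Let $z\triangleq\limsup_{t\to\infty}\E[q^{\En(t)}]$ and $d\geq\gamma$. If $\En(t)\geq1$, then $W_d(t)\leq W_\gamma(t)=0$ by Lemma~\ref{lem_path}(i). Hence $W_d(t)=W_d(t)q^{\En(t)}$, and (\ref{eq_id}) gives $V_\pi(d)\leq e^{-pd}z$. If $\En(t)<B$ and $N(t)\geq1$, then $W_\gamma^-(t)=1$ by Lemma~\ref{lem_path}(ii). Therefore
\begin{align}
\E\left[q^{\En(t)}\right]\leq q^B+o(1)+\E\left[W_\gamma^-(t)q^{\En(t)}\right],
\end{align}
and (\ref{eq_id2}) gives $z\leq q^B+\kappa e^{-p\gamma}z$. This proves (\ref{eq_perfect}). The last claim restates $\theta B\geq L_j-pd_j$. \hfill$\blacksquare$

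\section{Proofs of Theorem~\ref{thm_region} and Proposition~\ref{prop_general}}

{\it Necessity of (\ref{eq_region}).} Fix an index $k$, points $x_1,\dots,x_k>0$ and $\alpha\in(0,1)$. For large $n$, the policy $\pi_n$ meets the requirements $d_j=nx_j$, $L_j=\alpha nF(x_j)$. Keeping only $j=m$ in the $m$th maximum of (\ref{eq_Bstar}), Theorem~\ref{thm_main}(a) gives
\begin{align}
\sum_{m\leq k}\frac{\left[\alpha F(x_m)-g_mx_m\right]^+}{c_m}\leq\beta.
\end{align}
Let $\alpha\uparrow1$, and then take the supremum over the $x_m$ and over $k$.

{\it Sufficiency.} For perfect feedback, (\ref{eq_region}) says that $F(x)\leq\theta\beta+px$, and (\ref{eq_perfect}) with $\gamma=\sqrt n$ achieves this profile. For imperfect feedback, put
\begin{align}
\phi_m\triangleq\sup_{x>0}\left[F(x)-g_mx\right]^+,\qquad\bar F(x)\triangleq\inf_m\left(\phi_m+g_mx\right).
\end{align}
Then $\bar F\geq F$, and $\bar F$ satisfies (\ref{eq_region}). It is finite and concave, hence continuous on $(0,\infty)$.

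Enumerate the positive rationals as $x_1,x_2,\dots$. Fix $J\geq2$ and $\alpha=1-1/J$, and take $d_j=nx_j$ and $L_j=\alpha n\bar F(x_j)$ for $j\leq J$. Since $[\alpha\bar F(x)-g_mx]^+\leq\alpha\phi_m$, we have $B^\star\leq\alpha\beta n\leq\lfloor\beta n\rfloor$ for large $n$. In Theorem~\ref{thm_main}(b), $K$ does not depend on $n$, so $C=e^{o(n)}$. Thus there is $n_J$ such that, for every $n\geq n_J$, some policy satisfies
\begin{align}
-\frac1n\log V_\pi(nx_j)\geq\left(1-\frac1J\right)\bar F(x_j)-\frac1J,\quad j\leq J.
\end{align}
Choose the $n_J$ strictly increasing, and use these policies for $n_J\leq n<n_{J+1}$. The resulting sequence achieves $\bar F$ at every rational point. Since $V_\pi(d)$ is nonincreasing in $d$ and $\bar F$ is continuous, it achieves $\bar F$ at every $x>0$. \hfill$\blacksquare$

{\it Proof of Proposition~\ref{prop_general}.} Rule (\ref{eq_rule}) and Lemma~\ref{lem_path} apply to batch arrivals without change. The proofs of Theorems~\ref{thm_main} and~\ref{thm_region} use the Poisson law in three places.

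The first is the evaluation of $\E[e^{-sX}]$ in Lemma~\ref{lem_id}. Under (\ref{eq_psi}), that lemma holds for each fixed $m$ with the new $g_m$ and an additional factor $e^{o(d)}$, and $g_1$ replaces $p$ in the exponents. With deadlines $nx_j$, part (a) then gives $B_1+\dots+B_k\leq B+o(n)$ for each fixed $k$, which is all that the necessity proof needs. In part (b), the right side of (\ref{eq_cost}) and the constant $M$ acquire factors $e^{o(n)}$, so $C=e^{o(n)}$ for fixed $K$. In part (c), $\kappa e^{-g_1\gamma+o(\gamma)}\to0$ for $\gamma=\sqrt n$, so the same profile $\theta\beta+g_1x$ is achieved.

The second is the limit $\Pb(A(t)\leq B)\to0$, which follows from $\E[e^{-sA(t)}]\to0$.

The third is the existence of $K$ for the requirements $L_j/d_j=\alpha\bar F(x_j)/x_j$. By the power mean inequality, $\psi(s)/s$ is nonincreasing. Hence $g_m=c_m\psi(s_m)/s_m$ is nondecreasing, with some limit $g_\infty$, and $g_m\geq c_m\psi(\theta)/\theta$. If $g_\infty=\infty$, then $K$ exists. Otherwise $c_m$ is bounded, so $\sum_m1/c_m=\infty$, and (\ref{eq_region}) forces $\bar F(x)\leq g_\infty x$. Then $\alpha\bar F(x_j)/x_j<g_\infty$ for all $j\leq J$, and again $K$ exists. \hfill$\blacksquare$

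\section{Proof of Theorem~\ref{thm_crit}}

Put $L_0\triangleq\theta B+pd$ and $\rho=\rho_2$, so that $q^Be^{-pd}=e^{-L_0}$ and $\eta=e^{\rho(L_0-g_2d)}$.

For the lower bound, apply Theorem~\ref{thm_main}(a) to an optimal policy with $L=-\log V^*(d,B)$. The first term of (\ref{eq_Bstar}) gives $L\leq L_0$. The first two terms give
\begin{align}
\frac{L-pd}{\theta}+\frac{L-g_2d}{c_2}\leq B=\frac{L_0-pd}{\theta}.
\end{align}
Since $1/\theta+1/c_2=1/s_2$ and $s_2/c_2=\rho$, this is equivalent to $L_0-L\geq\log\eta$.

For the upper bound, use the posterior-threshold policy with $\tau(b)=\sigma e^{-L_0}e^{\theta(B-b)}$. This is (\ref{eq_thresholds}) with $J=K=1$, $L_1=L_0$ and $R_1=B$. The derivations of (\ref{eq_empty}) and (\ref{eq_step}) for $k=1$ use only $\theta R_1\geq L_1-pd$ and $R_1\leq B$, so they apply here. Since now $Z_1\geq1$, we have $Z_1^{1-\rho}\leq Z_1$, and (\ref{eq_step}) gives $z_1\leq1+\kappa\eta z_1$. Thus $z_1\leq1/(1-\kappa\eta)$.

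On $\{\En(t)\geq1\}$, Lemma~\ref{lem_path}(i) gives $W_d(t)\leq W_d(t)^\rho\left(\sigma e^{-L_0}Z_1(t)\right)^{1-\rho}$. By (\ref{eq_id}) with $m=2$,
\begin{align}
\E\left[W_d(t)\mathbf 1\{\En(t)\geq1\}\right]\leq\sigma^{1-\rho}e^{-L_0}\eta\,\E\left[Z_1(t-d)^{1-\rho}\right]\leq\sigma\eta e^{-L_0}\,\E\left[Z_1(t-d)\right].
\end{align}
Adding (\ref{eq_empty}) gives $V_\pi(d)\leq e^{-L_0}(1+\sigma\eta)z_1$, which proves (\ref{eq_crit}).

When $d\to\infty$ and $B/d\to\beta<\infty$, parts (a) and (c) of Theorem~\ref{thm_main}, with $\gamma=d$, show that the optimum under perfect feedback is $(1+o(1))e^{-L_0}$. The factor $\eta$ decays exponentially if $\beta<\beta_c$ and grows exponentially if $\beta>\beta_c$, while $\sigma$ is constant and $\kappa=O(d)$. This proves the dichotomy. Without feedback, (\ref{eq_nofb}) gives $g_2-p=2(1-\sqrt q)-(1-q)=(1-\sqrt q)^2$. \hfill$\blacksquare$

%================================
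\begin{thebibliography}{18}

\bibitem{kaul}
S.~Kaul, R.~D. Yates, and M.~Gruteser.
\newblock Real-time status: How often should one update?
\newblock In {\em Proc. IEEE Infocom}, March 2012.

\bibitem{survey}
R.~D. Yates, Y.~Sun, D.~R. Brown III, S.~K. Kaul, E.~Modiano, and S.~Ulukus.
\newblock Age of information: An introduction and survey.
\newblock arXiv:2007.08564.

\bibitem{source}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor.
\newblock Using erasure feedback for online timely updating with an energy harvesting sensor.
\newblock In {\em Proc. IEEE ISIT}, 2019. arXiv:1901.08577.

\bibitem{nofb}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor.
\newblock Online timely status updates with erasures for energy harvesting sensors.
\newblock In {\em Proc. Allerton}, October 2018. arXiv:1811.04912.

\bibitem{journal}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor.
\newblock Timely status updating over erasure channels using an energy harvesting sensor: Single and multiple sources.
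\newblock arXiv:2109.06855.

\bibitem{feng}
S.~Feng and J.~Yang.
\newblock Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback.
\newblock arXiv:1808.05141.

\bibitem{finite}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor.
\newblock Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies.
\newblock arXiv:1806.07271.

\bibitem{bacinoglu19}
B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu.
\newblock Optimal status updating with a finite-battery energy harvesting source.
\newblock arXiv:1905.06679.

\bibitem{bacinoglu17}
B.~T. Bacinoglu and E.~Uysal-Biyikoglu.
\newblock Scheduling status updates to minimize age of information with an energy harvesting sensor.
\newblock In {\em Proc. IEEE ISIT}, June 2017. arXiv:1701.08354.

\bibitem{ceran}
E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy.
\newblock Learning to minimize age of information over an unreliable channel with energy harvesting.
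\newblock arXiv:2106.16037.

\bibitem{ozel}
O.~Ozel and P.~Rafiee.
\newblock Intermittent status updating through joint scheduling of sensing and retransmissions.
\newblock arXiv:2102.07075.

\bibitem{munari}
A.~Munari and L.~Badia.
\newblock The role of feedback in {AoI} optimization under limited transmission opportunities.
\newblock arXiv:2208.14128.

\bibitem{pyttel}
F.~Pyttel, W.~de~Sombre, A.~Ortiz, and A.~Klein.
\newblock Age of information minimization in status update systems with imperfect feedback channel.
\newblock In {\em Proc. IEEE ICC}, June 2024.

\bibitem{devassy}
R.~Devassy, G.~Durisi, G.~C. Ferrante, O.~Simeone, and E.~Uysal-Biyikoglu.
\newblock Delay and peak-age violation probability in short-packet transmissions.
\newblock In {\em Proc. IEEE ISIT}, June 2018.

\bibitem{li}
A.~Li, Y.~\.Ince, and E.~Uysal.
\newblock Optimal preemption: Guaranteeing information freshness in mean age and beyond.
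\newblock arXiv:2611.26378.

\bibitem{chow}
Y.~S. Chow, H.~Robbins, and D.~Siegmund.
\newblock {\em Great Expectations: The Theory of Optimal Stopping}.
\newblock Houghton Mifflin, 1971.

\bibitem{lee}
J.~Lee and N.~Jindal.
\newblock Energy-efficient scheduling of delay constrained traffic over fading channels.
\newblock arXiv:0807.3332.

\bibitem{caballero}
R.~J. Caballero.
\newblock Consumption puzzles and precautionary savings.
\newblock {\em Journal of Monetary Economics}, 25(1):113--136, 1990.

\end{thebibliography}
\end{document}
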